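# Learning slice weights faster than the black-box rate in hierarchical scheduling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wireless networks; Network slicing; Bandit algorithms; Off-policy evaluation

## Abstract

A hierarchical scheduler divides radio resources among network slices according to a weight vector, which can be tuned online from user rewards. Song, de Veciana and Shakkottai treated this as black-box optimization over queueing cycles. They obtained regret $\mathcal O(\tau^{(d+1)/(d+2)}(\log\tau)^{1/(d+2)})$ over $\tau$ slots, where $d$ is the near-optimality dimension. We show that their scheduling architecture admits a strictly smaller exponent whenever $d>0$. The weight acts only through the allocation of resource blocks, so one cycle evaluates every weight that would have made the same allocations. Our algorithm uses this fact to achieve regret $\mathcal O(\tau^{(D+1)/(D+2)}\log^3\tau)$, where
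$$D=\min\Big\{\frac{\kappa d}{1+\kappa},\ \kappa\Big\}$$
and $\kappa$ is the exponential growth rate of the number of allocation sequences divided by the decay rate of the cycle-length tail. A lower bound shows that this exponent is optimal. For Generalized Processor Sharing with standard rounding rules, the regret is $\sqrt\tau$ up to logarithms for every $d$. The algorithm needs no knowledge of $d$, $\kappa$, or the cycle-length distributions.

## 1. Introduction

Network slicing lets one base station serve groups of users with very different requirements. A slice-level scheduler divides the resource blocks among the groups according to a weight vector $\boldsymbol w$, and each group passes its blocks to its own flow-level scheduler. The resulting reward rate $f(\boldsymbol w)$ is hard to predict, and some weights make the queues unstable.

Song, de Veciana and Shakkottai [1] proposed learning $\boldsymbol w$ online. Their algorithm, CHOOC, tries one weight per queueing cycle, cuts off cycles that run too long, and searches a tree of weights. Their main theorem bounds its regret by
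$$\mathcal O\big(\tau^{\frac{d+1}{d+2}}(\log\tau)^{\frac1{d+2}}\big)+\mathcal O(\log^4\tau).\tag{1}$$
For general black-box problems, the exponent in (1) cannot be improved [4,5].

A hierarchical scheduler, however, has more structure than a black box. After a cycle, the base station can check which other weights would have allocated the blocks in the same way, and the cycle is a valid observation for all of them. Short cycles leave little room for disagreement, while long cycles are exponentially rare near the optimum. We quantify what this gains, with three contributions.

1. **A smaller regret exponent.** We introduce *Cycle-based Hierarchical Elimination with Replay* (CHER). Under the assumptions of [1], with the weight acting through block allocations, CHER replaces $d$ in the exponent of (1) by $D$, which is smaller for every $d>0$. For $d=0$ it removes the logarithm (Theorem 1).

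2. **Less prior information.** CHER uses only the smoothness parameters and an upper bound on the optimal reward rate. CHOOC also needs tail parameters, bounds on mean cycle lengths, and a depth at which the optimal cell is entirely stable. CHER retains the order of (1) even for a pure black box.

3. **Performance limits.** For the Generalized Processor Sharing (GPS) scheduler, the running example of [1], the exponent is $1/2$ for every $d$ (Corollary 1). For general slice-level schedulers, the exponent $(D+1)/(D+2)$ is the best possible (Theorem 2).

### 1.1. Related work

**Learning over queueing cycles.** Bandits with interruptible renewal cycles were studied in [3] and applied to a finite set of wireless schedulers in [2]. Our model, benchmark and use of clipping come from [1]. To our knowledge, (1) is the best published guarantee for that model.

**Continuum-armed bandits.** The exponent $(d+1)/(d+2)$ goes back to HOO [4] and the zooming algorithm [5]. The partition-based conditions used here are from [6,7]. Recent work gives finer instance-dependent bounds [9] and analyzes further algorithms [10]. The smaller exponents in [9] require a set of maximizers of positive dimension, whereas the maximizer in [1] is unique. Our outer loop is depth-by-depth elimination as in [8], with confidence levels chosen as in [11].

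**Sharing observations among policies.** Reusing a trajectory for all policies consistent with it is an idea of Kearns, Mansour and Ng [12]. Regret bounds in terms of the overlap among policies appear in [13–15]. Our count of schedules is related to the effective size in [14] and the spanning capacity in [16]. Sampling uniformly from the arms not yet evaluated was used for feedback graphs in [17]. Our confidence intervals adapt the betting construction of [18,19]; see also [20] for bounds on its width.

Truncating cycles and applying the importance sampling of [12] suggests an effective dimension $\kappa$, and similar exponents arise in open-loop planning [21]. Taking the better of this and (1) would give $\min\{d,\kappa\}$. The dimension $D$ is strictly smaller than both throughout $0<d<1+\kappa$. This joint dependence on $d$ and $\kappa$, together with its optimality, is our main new result.

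### 1.2. Notation

Vectors are in bold, $\mathbb 1$ is an indicator, and $y^+=\max\{y,0\}$. Logarithms are natural unless a base is shown. We write $a\lesssim b$ for $a=\mathcal O(b)$. Implied constants may depend on the fixed parameters in our assumptions, but not on the time, epoch, depth or weight.

## 2. System model

We follow the model of [1], and make explicit how the weight enters the system. Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $C^{(\boldsymbol w)},U^{(\boldsymbol w)},X^{(\boldsymbol w)}$ | length, reward and schedule of a cycle |
| $\hat C^{(\boldsymbol w)},\tilde U^{(\boldsymbol w)}$ | clipped length and credited reward |
| $f,\ f_L$ | reward rate, and credited rate at threshold $L$ |
| $\Pi(t)$ | largest number of distinct schedules that finish within $t$ slots |
| $\eta,\ \gamma,\ \kappa=\eta/\gamma$ | growth rate of $\Pi$, tail decay rate, and their ratio |
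| $\nu,\rho,\ d$ | smoothness parameters and near-optimality exponent |

### 2.1. Traffic, service and the hierarchical scheduler

A base station serves users grouped into $s$ slices. Time is slotted, and arrivals and channel states are i.i.d. across slots. Some users may be infinitely backlogged.

For each $\boldsymbol w$ in a simplex $\mathcal W$ of dimension $s-1$, the hierarchical scheduler $\mathsf{HS}(\boldsymbol w)$ consists of a slice-level scheduler $\mathsf{SLS}(\boldsymbol w)$ and flow-level schedulers that do not depend on $\boldsymbol w$. In each slot, $\mathsf{SLS}(\boldsymbol w)$ offers $\mathtt{RB}$ resource blocks to the slices. It may use a bounded number of rounds to redistribute unused blocks. We call the list of offers made in a slot its *allocation*. The number $B$ of possible allocations is finite.

### 2.2. Rewards, cycles and schedules

A cycle consists of an idle period and the following busy period of the non-backlogged queues. All schedulers clear their memory between cycles. Let $\omega$ collect the randomness of one cycle: arrivals, channels, the schedulers' random draws, and reward noise. Successive cycles use independent copies of $\omega$.

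A weight $\boldsymbol w$ and an outcome $\omega$ determine three objects:

- a length $C^{(\boldsymbol w)}\in\{1,2,\dots,\infty\}$;
- nonnegative slot rewards, whose total satisfies $U^{(\boldsymbol w)}\le\bar rC^{(\boldsymbol w)}$ for a constant $\bar r\ge1$;
- a *schedule* $X^{(\boldsymbol w)}$, the sequence of allocations in the $C^{(\boldsymbol w)}$ slots.

**Assumption 1** (*Schedules*).

(a) For fixed $\omega$, suppose $X^{(\boldsymbol w)}$ and $X^{(\boldsymbol w')}$ have a common prefix of length $t$. Then the rewards in the first $t$ slots coincide, and $C^{(\boldsymbol w)}=t$ if and only if $C^{(\boldsymbol w')}=t$.

(b) After running $\boldsymbol w$ for $t$ slots of a cycle, the base station can decide, for any $\boldsymbol w'$, whether $X^{(\boldsymbol w')}$ has the same prefix of length $t$.

**Remark 1.** Both properties follow from the architecture described in [1, Section 2.2 and footnote 1], although the analysis there does not use them. Part (a) holds because the weight affects users only through allocations. For (b), the base station feeds the logged inputs and random draws of $\mathsf{SLS}(\boldsymbol w)$ to $\mathsf{SLS}(\boldsymbol w')$ and stops at the first different offer. We call this *replay*. It requires no model of the channels, flow-level schedulers or rewards.

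**Definition 1** (*Schedule growth*). Let
$$\Pi(t)=\sup_\omega\big|\{X^{(\boldsymbol w)}:\boldsymbol w\in\mathcal W,\ C^{(\boldsymbol w)}\le t\}\big|.$$

By Assumption 1(a), no finished schedule is a proper prefix of another. Hence
$$\Pi(t)\le B^t.\tag{2}$$

A pure black box also satisfies Assumption 1, if every entry of $X^{(\boldsymbol w)}$ is defined to be $\boldsymbol w$ itself. In that case (2) is unavailable.

### 2.3. Adaptive scheduler, clipping and regret

Before each cycle, an adaptive hierarchical scheduler (AHS) $\pi$ chooses a weight and a threshold $L$. A cycle that is unfinished after $L$ slots is *clipped*: its packets are dropped and a new cycle begins. For estimation we use
$$\hat C^{(\boldsymbol w)}=\min\{C^{(\boldsymbol w)},L\},\qquad \tilde U^{(\boldsymbol w)}=\min\{U^{(\boldsymbol w)},L\}\,\mathbb 1\{C^{(\boldsymbol w)}\le L\},\qquad f_L(\boldsymbol w)=\frac{\mathbb E\tilde U^{(\boldsymbol w)}}{\mathbb E\hat C^{(\boldsymbol w)}}.$$
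The credited reward $\tilde U$ never exceeds the reward actually collected.

Let $\mathsf{Rew}_\pi[\tau]$ be the reward collected in the first $\tau$ slots, and let $\pi^{(\boldsymbol w)}$ be the policy that always uses $\boldsymbol w$ and never clips. The reward rate is
$$f(\boldsymbol w)=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\,\mathsf{Rew}_{\pi^{(\boldsymbol w)}}[\tau].$$
It equals $\mathbb EU^{(\boldsymbol w)}/\mathbb EC^{(\boldsymbol w)}$ when the mean length is finite. With $\boldsymbol w^*$ a maximizer and $f^*=f(\boldsymbol w^*)$, the regret is
$$\mathsf{Reg}_\pi[\tau]=\mathbb E\big[\mathsf{Rew}_{\pi^{(\boldsymbol w^*)}}[\tau]-\mathsf{Rew}_\pi[\tau]\big].$$
We choose the unit of reward so that $f^*\le1/2$. Any upper bound on $f^*$ suffices for this, such as the hyper-parameter $r_{\max}$ of CHOOC.

### 2.4. Tree-based partitioning and structural assumptions

Each node $(h,i)$ of an infinite binary tree has a cell $\mathcal P_{h,i}\subset\mathcal W$. The root cell is $\mathcal W$, and each cell is the union of its two children. Every node $v$ has a representative weight $\boldsymbol w_v$ in its cell. Let $(h,i_h^*)_{h\ge0}$ be a path of nodes containing $\boldsymbol w^*$, and set
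$$\varepsilon_h=\nu\rho^h,\qquad \Delta_{h,i}=f^*-\sup_{\mathcal P_{h,i}}f,$$
where $\nu>0$ and $\rho\in(0,1)$.

**Assumption 2** (*Smoothness*, as in [1,7]). For every $c\ge0$, if $\Delta_{h,i}\le c\varepsilon_h$, then $f>f^*-\max\{2c,c+1\}\varepsilon_h$ on $\mathcal P_{h,i}$.

Throughout, $d\ge0$ and $C_0$ are any constants such that
$$|\{i:\Delta_{h,i}\le2\varepsilon_h\}|\le C_0\rho^{-dh}\quad\text{for all }h.\tag{3}$$
They play the roles of $d(\nu,\rho)$ and $\mathrm C(\nu,\rho)$ in [1].

**Assumption 3** (*Light and poor nodes*). There are constants $z,\beta$, $A\ge1$ and $\gamma,\delta>0$ such that each depth-$z$ node is of one of the following types, and $(z,i_z^*)$ is light.

- *Light:* $\mathbb P(C^{(\boldsymbol w)}>t)\le Ae^{-\gamma t}$ for all $\boldsymbol w$ in its cell and all integers $t\ge0$.
- *Poor:* $f_L(\boldsymbol w)\le f^*-\delta$ for all $\boldsymbol w$ in its cell and all $L\ge\beta$.

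Deeper nodes inherit the type of their ancestor, and weights in light cells are called light. Poor cells may contain unstable weights. Appendix A shows that the hypotheses of [1, Theorem 1] imply Assumption 3 with $\gamma=1/(2\alpha)$, where $\alpha$ is the sub-exponential scale used there.

## 3. Algorithm design and analysis

Using replay raises two difficulties. A weight may rarely agree with the others, so shared observations need not evaluate all candidates equally well. Also, the amount of agreement depends on unknown distributions. CHER therefore uses confidence intervals that are valid for any amount of agreement. It stops sampling a candidate once its interval is short, which shifts the sampling toward the candidates that are harder to evaluate.

### 3.1. Hyper-parameters and algorithm design

Apart from the unit of reward, the only hyper-parameters are $\nu$ and $\rho$. Epoch $k$ consists of $2^k$ cycles and is divided into phases, one per depth.

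> **Algorithm 1: CHER**
>
> For epochs $k=1,2,\dots$:
>
> 1. Set $T=2^k$, $L=k^2$ and $h=\lceil\log_2k\rceil$. Let $\mathcal A$ be the set of all depth-$h$ nodes.
> 2. Repeat the following phase, stopping as soon as the epoch has used $T$ cycles.
>    - Set $\varepsilon=\min\{\varepsilon_h,1\}$ and $p=\min\{1,1/(T\varepsilon^2)\}$.
>    - Obtain $(\hat f_v)_{v\in\mathcal A}$ from $\mathsf{Estimate}(\mathcal A,\varepsilon,p,L)$.
>    - Call $v$ a *survivor* if $\hat f_v\ge\max_{v'\in\mathcal A}\hat f_{v'}-5\varepsilon$.
>    - Replace $\mathcal A$ by the children of the survivors, and increase $h$ by one.

> **Algorithm 2:** $\mathsf{Estimate}(\mathcal A,\varepsilon,p,L)$
>
> Set $\mathcal S=\mathcal A$, $K=|\mathcal A|$, $\lambda_0=\min\{\varepsilon,1/L\}$ and $\lambda=\lambda_0/2$. For trials $r=1,2,\dots$, while $\mathcal S$ is nonempty:
>
> 1. Set $m=|\mathcal S|$, $\ell=r+\log(4K/p)$ and $n=\lceil4\ell/(\lambda\varepsilon)\rceil$. Set $b=0$ if $\lambda mL\le1/2$, and $b=L$ otherwise.
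> 2. For $j=1,\dots,n$, draw a node uniformly from $\mathcal S$ and run its representative for one cycle with threshold $L$. Record $\hat C_j$ and $\tilde U_j$. By replay, find the set $\mathcal M_j\subset\mathcal S$ of nodes whose schedules begin with the $\hat C_j$ observed allocations.
> 3. For each $v\in\mathcal S$, compute the interval $I_v$ in (5). If its length is at most $2\varepsilon$, let $\hat f_v$ be its midpoint (zero if it is empty) and remove $v$ from $\mathcal S$.
> 4. If more than $m/2$ nodes remain, halve $\lambda$.

### 3.2. Clipping

The threshold $L=k^2$ grows faster than $\log T$. This makes the clipping bias of light weights negligible without knowledge of $\gamma$.

**Lemma 1.** *There are constants $\mu,\sigma\ge1$ such that every light weight satisfies $\mathbb EC\le\mu$ and $\mathbb E[\max\{\tilde U,\hat C\}^2]\le\sigma^2$. For all sufficiently large $k$, every light weight also satisfies $|f_L(\boldsymbol w)-f(\boldsymbol w)|\le1/T$.*

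**Proof.** The moment bounds follow from the exponential tail and $\max\{\tilde U,\hat C\}\le\bar rC$.

Put $e_L=\mathbb E[C\,\mathbb 1\{C>L/\bar r\}]$. When $C\le L/\bar r$, we have $\hat C=C$ and $\tilde U=U$. Thus $\mathbb E[C-\hat C]\in[0,e_L]$ and $\mathbb E[U-\tilde U]\in[0,\bar re_L]$. Since
$$f_L-f=\frac{f\,\mathbb E[C-\hat C]-\mathbb E[U-\tilde U]}{\mathbb E\hat C}$$
and $\hat C\ge1$, we get $|f_L-f|\le\bar re_L$. By Cauchy–Schwarz, $e_L\lesssim e^{-\gamma k^2/(2\bar r)}=o(2^{-k})$. □

### 3.3. Confidence intervals

For a node $v\in\mathcal S$ and a candidate rate $x\in[0,1]$, define
$$Y^\pm_{v,j}(x)=\frac{m\,\mathbb 1\{v\in\mathcal M_j\}}{|\mathcal M_j|}\Big(b\pm(\tilde U_j-x\hat C_j)\Big)-b,\qquad G_v^\pm(x)=\prod_{j=1}^n\big(1+\lambda Y_{v,j}^\pm(x)\big),\tag{4}$$
$$I_v=\{x\in[0,1]:G_v^+(x)<e^\ell\text{ and }G_v^-(x)<e^\ell\}.\tag{5}$$

We always have $\lambda Y^\pm_{v,j}(x)\ge-1/2$. Indeed, $|\tilde U_j-x\hat C_j|\le L$, so $Y\ge-mL$ when $b=0$ and $Y\ge-L$ when $b=L$. All factors in (4) are therefore positive. It follows that $G_v^+$ is nonincreasing in $x$, $G_v^-$ is nondecreasing, and $I_v$ is an interval.

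**Lemma 2.** *Let $\varepsilon,p\in(0,1]$ and $\varsigma\ge1$. Suppose that each representative in $\mathcal A$ satisfies $f_L\le1$ and $\mathbb E[\max\{\tilde U,\hat C\}^2]\le\varsigma^2$. Put*
$$R=\lceil\log_2(4\varsigma^2K)\rceil,\qquad\bar\ell=R+\log(4K/p).$$
*With probability at least $1-p$, Algorithm 2 returns estimates with $|\hat f_v-f_L(\boldsymbol w_v)|\le\varepsilon$ for all $v$, and the number of cycles it uses is at most*
$$80\,\varsigma^2K\bar\ell\,\max\{\varepsilon^{-2},L\varepsilon^{-1}\}.\tag{6}$$

*Suppose also that an integer $t\le L$ and a number $\Lambda\ge1$ satisfy:*

*(i) $\mathbb P(C^{(\boldsymbol w_v)}>t)\le\varepsilon/(12L)$ for all $v\in\mathcal A$;*

*(ii) the expected number of distinct schedules of length at most $t$ among the representatives is at most $\Lambda$.*

*Then, on the same event, the number of cycles is also at most*
$$640\,R\bar\ell\,L^2\Lambda\,\varepsilon^{-2}.\tag{7}$$

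**Proof.** *Moments.* Condition on the history before a trial. The cycles of the trial are then i.i.d. Given $\omega$, group the nodes of $\mathcal S$ by their schedules truncated at $L$. By Assumption 1(a), the pair $(\hat C,\tilde U)$ is constant on each class, and $\mathcal M_j$ is the class of the sampled node.

Let $q_v\ge1/m$ be the fraction of $\mathcal S$ in the class of $v$. Fix $x$ and a sign, and write $Y=Y_{v,j}^\pm(x)$ and $Z=\pm(\tilde U^{(\boldsymbol w_v)}-x\hat C^{(\boldsymbol w_v)})$. Given $\omega$, the variable $Y$ equals $(b+Z)/q_v-b$ with probability $q_v$, and $-b$ otherwise. Hence
$$\mathbb E[Y\mid\omega]=Z,\qquad\mathbb E\big[|Y|\mid\omega\big]\le3L,\qquad\mathbb E[Y^2\mid\omega]=Z^2+(b+Z)^2(q_v^{-1}-1).\tag{8}$$
The last expression is at most $4L^2/q_v$. When $b=0$, it is also at most $mZ^2$.

*Coverage.* At $x=f_L(\boldsymbol w_v)$ we have $\mathbb EY=0$, so $\mathbb EG_v^\pm(x)=1$. By Markov's inequality, $I_v$ contains $f_L(\boldsymbol w_v)$ except with probability at most $2e^{-\ell}$.

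*Width.* Consider the sign $+$ at $x=f_L(\boldsymbol w_v)-\varepsilon$ and the sign $-$ at $x=f_L(\boldsymbol w_v)+\varepsilon$, omitting a case if $x\notin[0,1]$. In each case $\mathbb EY=\varepsilon\,\mathbb E\hat C\ge\varepsilon$. Call $v$ *well observed* in the trial if, in each case,
$$V:=\mathbb E\min\{2\lambda Y^2,|Y|\}\le\varepsilon/2.$$
This property is determined before the trial starts. For $y\ge-1/2$,
$$\frac1{1+y}=1-y+\frac{y^2}{1+y}\le1-y+\min\{2y^2,|y|\}.$$
A well-observed node therefore has $\mathbb E(1+\lambda Y)^{-1}\le1-\lambda\varepsilon/2$. Markov's inequality applied to $1/G_v^\pm(x)$ gives
$$\mathbb P\big(G_v^\pm(x)<e^\ell\big)\le e^{\ell-n\lambda\varepsilon/2}\le e^{-\ell}.$$
By monotonicity, $I_v$ then has length at most $2\varepsilon$, except with probability at most $2e^{-\ell}$.

Summed over nodes and trials, these failure probabilities are at most $\sum_{r\ge1}pe^{-r}\le p$. From now on, suppose no failure occurs. Then every returned estimate is $\varepsilon$-accurate, and every well-observed node is removed in its trial.

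*Proof of (6).* From one trial to the next, either $m$ or $\lambda$ falls by at least a factor of two. In trial $r$ we thus have
$$m\lambda\le K\lambda_02^{-r},\qquad\lambda\ge\lambda_02^{-r}.$$
If trial $R$ is reached, then $m\lambda\le\lambda_0/(4\varsigma^2)$. This forces $b=0$ and $V\le2\lambda m\varsigma^2\le\varepsilon/2$ for every node, so trial $R$ is the last. Each trial uses at most $5\bar\ell/(\lambda\varepsilon)$ cycles. The total is at most $5\bar\ell\,2^{R+1}/(\lambda_0\varepsilon)$, which gives (6).

*Proof of (7).* Let $\chi_v=\mathbb E[\mathbb 1\{C^{(\boldsymbol w_v)}\le t\}/q_v]$. In the definition of $V$, use the first term of the minimum when $C^{(\boldsymbol w_v)}\le t$ and the second otherwise. By (8) and (i),
$$V\le8\lambda L^2\chi_v+\varepsilon/4.$$
Each class whose schedule finishes within $t$ slots contributes exactly one to
$$\frac1m\sum_{v\in\mathcal S}\frac{\mathbb 1\{C^{(\boldsymbol w_v)}\le t\}}{q_v}.$$
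By (ii), the average of $\chi_v$ over $\mathcal S$ is at most $\Lambda$. So at least half the nodes have $\chi_v\le2\Lambda$.

If $\lambda\le\lambda_*:=\varepsilon/(64L^2\Lambda)$, all these nodes are well observed, and $\lambda$ is not halved. The initial value of $\lambda$ exceeds $\lambda_*$, so $\lambda>\lambda_*/2$ throughout. There are at most $R$ trials, each with at most $10\bar\ell/(\lambda_*\varepsilon)$ cycles. This gives (7). □

The cutoff $t$ appears only in the analysis. This is why the algorithm adapts to the unknown tail.

### 3.4. Main theoretical result

**Theorem 1.** *Let Assumptions 1–3 hold, let $d$ satisfy (3), and let $\pi$ be CHER.*

*(a) Suppose $\Pi(t)\le Ae^{\eta t}$ for all $t$, where $\eta>0$. By (2), this holds with $\eta=\log B$ for every hierarchical scheduler of Section 2.1. Put $\kappa=\eta/\gamma$. Then*
$$\mathsf{Reg}_\pi[\tau]=\mathcal O\big(\tau^{\frac{D+1}{D+2}}\log^3\tau\big),\qquad D=\min\Big\{\frac{\kappa d}{1+\kappa},\ \kappa\Big\}.$$

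*(b) If $\Pi(t)\le At^a$ for all $t\ge1$, where $a\ge0$, then $\mathsf{Reg}_\pi[\tau]=\mathcal O(\sqrt\tau\,\log^{3+a/2}\tau)$.*

*(c) With no condition on $\Pi$, the regret is $\mathcal O(\sqrt\tau)$ if $d=0$, and $\mathcal O(\tau^{\frac{d+1}{d+2}}(\log\tau)^{\frac1{d+2}})$ if $d>0$.*

*In all cases, the expected number of cycles clipped by time $\tau$ is polylogarithmic in $\tau$.*

Under the hypotheses of [1], one can take $\kappa=2\alpha\log B$. Part (a) then improves (1) by a power of $\tau$ for every $d>0$, and part (c) improves it for $d=0$. As an illustration, $d=2$ and $\kappa=1$ give exponent $2/3$ in place of $3/4$.

The gain comes from the following count, which shows that $K$ light weights produce far fewer than $K$ schedules on average.

**Lemma 3.** *Suppose $\Pi(t)\le Ae^{\eta t}$ for all $t$. Among any $K$ light weights, the expected number of distinct schedules of length at most $t$ is at most*
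$$\min\big\{Ae^{\eta t},\ A(e^\eta+1)K^{\kappa/(1+\kappa)}\big\}.$$

**Proof.** The first bound is the hypothesis. For the second, let $t'=\lceil(\log K)/(\eta+\gamma)\rceil$. At most $Ae^{\eta t'}\le Ae^\eta K^{\eta/(\eta+\gamma)}$ distinct schedules finish within $t'$ slots. The expected number of weights whose cycle lasts longer is at most $KAe^{-\gamma t'}\le AK^{\eta/(\eta+\gamma)}$, and each contributes at most one more schedule. □

**Proof of Theorem 1.**

*Step 1: From slots to cycles.* Define
$$g_L(\boldsymbol w)=\mathbb E\hat C^{(\boldsymbol w)}\,\big(f^*-f_L(\boldsymbol w)\big)^+\le L.$$
Let $\boldsymbol W_n$ and $L_n$ be the weight and threshold of cycle $n$, and let $N\le\tau$ be the index of the cycle containing slot $\tau$. We have
$$\sum_{n\le N}\hat C_n\ge\tau,\qquad\mathsf{Rew}_\pi[\tau]\ge\sum_{n\le N}\tilde U_n-L_\tau.$$
The event $\{N\ge n\}$ is determined before cycle $n$. Conditioning on the past and on $\boldsymbol W_n$ gives
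$$f^*\tau-\mathbb E\,\mathsf{Rew}_\pi[\tau]\le\mathbb E\sum_{n\le N}(f^*\hat C_n-\tilde U_n)+L_\tau\le\mathbb E\sum_{n\le\tau}g_{L_n}(\boldsymbol W_n)+\mathcal O(\log^2\tau).$$

For the benchmark, let $C_1^*,C_2^*,\dots$ be its cycle lengths. Wald's identity and the exponential tail at $\boldsymbol w^*$ give
$$\mathbb E\,\mathsf{Rew}_{\pi^{(\boldsymbol w^*)}}[\tau]\le f^*\Big(\tau+\mathbb E\max_{n\le\tau}C_n^*\Big)=f^*\tau+\mathcal O(\log\tau).$$

Let $\mathcal R_k$ be the expected sum of $g_L(\boldsymbol W_n)$ over epoch $k$. We have shown that
$$\mathsf{Reg}_\pi[\tau]\le\sum_{k\le\lceil\log_2\tau\rceil}\mathcal R_k+\mathcal O(\log^2\tau).$$
The claimed bounds grow geometrically in $k$ when evaluated at $T=2^k$. It therefore suffices to prove them for $\mathcal R_k$, with $T$ in place of $\tau$, for all large $k$.

*Step 2: Elimination.* Fix an integer $j_0$ with $\rho^{j_0}\le1/5$, and write $h_0=\lceil\log_2k\rceil$. Take $k$ large enough that Lemma 1 applies and
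$$h_0\ge\max\{z,j_0\},\qquad9\varepsilon_{h_0}<\min\{\delta,1\},\qquad L\ge\beta.$$
Then $f_L\le f^*+1/T\le1$ on all of $\mathcal W$.

Fix a depth $H\ge h_0$ with $\varepsilon_H\ge T^{-1/2}$. For the analysis, let the phases continue beyond the end of the epoch, but charge only the first $T$ cycles. Say that a phase *succeeds* if the event in Lemma 2 occurs. Given the past, phase $h\le H$ fails with probability at most $1/(T\varepsilon_h^2)$.

We claim that if phases $h_0,\dots,h$ succeed, where $h\le H$, then:

1. the node $(h,i_h^*)$ survives;
2. every survivor is light, and $f>f^*-20\varepsilon_h$ on its cell;
3. there are $\mathcal O(\varepsilon_h^{-d})$ survivors.

By induction, $(h,i_h^*)$ is in $\mathcal A$ at the start of phase $h$. Its representative has $f>f^*-\varepsilon_h$ by Assumption 2. Since $1/T\le\varepsilon_h$, its estimate is at least $f^*-3\varepsilon_h$. Every estimate is at most $f^*+2\varepsilon_h$, so this node survives.

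Every survivor consequently has $\hat f_v\ge f^*-8\varepsilon_h$, and so $f_L(\boldsymbol w_v)\ge f^*-9\varepsilon_h>f^*-\delta$. It is therefore light, and Lemma 1 gives $f(\boldsymbol w_v)\ge f^*-10\varepsilon_h$. Assumption 2 with $c=10$ proves the second claim.

Finally, the ancestor of a survivor at depth $h-j_0$ has gap at most $10\varepsilon_h\le2\varepsilon_{h-j_0}$. By (3), there are at most $2^{j_0}C_0\rho^{-dh}$ survivors.

*Step 3: The cost of an epoch.* In the first phase, $K\le2k$ and $1/\varepsilon_{h_0}\le k^{\mathcal O(1)}$. By (6) with $\varsigma=L$, a successful first phase has at most $k^{\mathcal O(1)}$ cycles. Its failure contributes at most $TL/(T\varepsilon_{h_0}^2)\le k^{\mathcal O(1)}$ to $\mathcal R_k$.

Once phases $h_0,\dots,h$ have succeeded, all later weights in the epoch lie in surviving cells. They satisfy $g_L\le21\mu\varepsilon_h$, whether or not later phases succeed. For $h>h_0$, let $n_h$ be a deterministic bound on the length of phase $h$ when it and all earlier phases succeed. Splitting according to the first failed phase gives
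$$\mathcal R_k\le k^{\mathcal O(1)}+21\mu\Big[\sum_{h=h_0+1}^H\varepsilon_{h-1}\big(n_h+\varepsilon_h^{-2}\big)+T\varepsilon_H\Big].$$
Since $\sum_{h\le H}\varepsilon_h^{-1}\lesssim\varepsilon_H^{-1}\le T\varepsilon_H$,
$$\mathcal R_k\lesssim k^{\mathcal O(1)}+\sum_{h=h_0+1}^H\varepsilon_hn_h+T\varepsilon_H.\tag{9}$$

*Step 4: Phase lengths.* For $h_0<h\le H$, apply Lemma 2 with $\varsigma=\sigma$ and $K\lesssim\varepsilon_h^{-d}$. Then $R,\bar\ell=\mathcal O(k)$. Condition (i) holds with
$$t_h=\big\lceil\gamma^{-1}\log(12AL/\varepsilon_h)\big\rceil=\mathcal O(k),$$
and $t_h\le L$ for large $k$. In each case below, we specify a number $\bar\varepsilon\ge T^{-1/2}$ and let $H$ be the last depth with $\varepsilon_H\ge\bar\varepsilon$. For large $k$, this gives $H\ge h_0$ and $\varepsilon_H<\bar\varepsilon/\rho$.

(a) By Lemma 3, we may take
$$\Lambda\lesssim\min\big\{(L/\varepsilon_h)^\kappa,\ \varepsilon_h^{-d\kappa/(1+\kappa)}\big\}\le(L/\varepsilon_h)^D.$$
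Then (7) gives $n_h\lesssim k^2(L/\varepsilon_h)^{D+2}\le(k^3/\varepsilon_h)^{D+2}$. Choose $\bar\varepsilon=k^3T^{-1/(D+2)}$. The sum in (9) is bounded by a geometric series whose last term is $\mathcal O(T\varepsilon_H)$. Hence $\mathcal R_k\lesssim k^3T^{(D+1)/(D+2)}$.

(b) Take $\Lambda=At_h^a\lesssim k^a$. Then (7) gives $n_h\lesssim k^{6+a}\varepsilon_h^{-2}$. The choice $\bar\varepsilon=k^{3+a/2}T^{-1/2}$ yields $\mathcal R_k\lesssim k^{3+a/2}\sqrt T$.

(c) By (6), $\varepsilon_hn_h\lesssim\bar\ell\,\varepsilon_h^{-d}\max\{\varepsilon_h^{-1},L\}$. Phases with $\varepsilon_h>1/L$ contribute at most $k^{\mathcal O(1)}$ in total. If $d>0$, the remaining terms are $\mathcal O(k\varepsilon_h^{-d-1})$, and $\bar\varepsilon=(k/T)^{1/(d+2)}$ gives the claim. If $d=0$, choose $\bar\varepsilon=T^{-1/2}$. Now $K=\mathcal O(1)$, so
$$\bar\ell\lesssim1+\log(T\varepsilon_h^2)\lesssim1+H-h.$$
The remaining terms sum to $\mathcal O\big(\varepsilon_H^{-1}\sum_{j\ge0}(1+j)\rho^j\big)=\mathcal O(\sqrt T)$.

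*Step 5: Clipped cycles.* As in Step 3, the first phase and its possible failure account for at most $k^{\mathcal O(1)}$ cycles in expectation. All other cycles use light weights, and at most $TAe^{-\gamma L}=\mathcal O(1)$ of them are clipped in expectation. Summing over epochs completes the proof. □

**Remark 2** (*Scope*). The smaller exponent relies on the weight acting through allocations. If rewards may depend on $\boldsymbol w$ in arbitrary other ways, only part (c) applies. The gain in (a) is small when $\kappa$ is large. Constants have not been optimized, and the additive cost of the early epochs grows quickly with $z$ and $1/\delta$. Replay costs at most one extra run of the slice-level scheduler per active node and cycle.

## 4. Performance limits

We now examine two extremes: the GPS scheduler, which has few schedules, and a family of schedulers for which Theorem 1(a) is tight.

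### 4.1. The GPS scheduler

Suppose a round of GPS begins with $y$ unused blocks and a set $\mathcal J$ of non-idle slices. Slice $c\in\mathcal J$ is entitled to $yw_c/w(\mathcal J)$ blocks, where $w(\mathcal J)=\sum_{c'\in\mathcal J}w_{c'}$. A fixed convention is used if $w(\mathcal J)=0$. The entitlements must be rounded, and [1] leaves the rule open.

Call a rounding rule *affine* if its offer is determined by $y$, $\mathcal J$ and the signs of a bounded number of affine functions of the entitlements. These functions may depend on $y$, $\mathcal J$, the slot, the round and random draws, but not otherwise on past allocations. Examples are rounding down, the largest-remainder rule, and randomized rounding by an added uniform variable.

**Corollary 1.** *Under Assumptions 1–3, for GPS with an affine rounding rule and for every $d$, CHER has regret $\mathcal O(\sqrt\tau\,\log^{(s+5)/2}\tau)$.*

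**Proof.** Fix $\omega$. Multiplying by $w(\mathcal J)$ turns each function tested by the rule into an affine function of $\boldsymbol w$. List these functions for all $y$, all $\mathcal J$ and all rounds of the first $t$ slots, and add the functions $w(\mathcal J)$. The list has $\mathcal O(t)$ members. By induction over rounds, weights that give the same signs to all members make the same offers.

Let $F(n,j)$ be the largest number of sign vectors of $n$ affine functions on $\mathbb R^j$. A new hyperplane splits a sign region into at most three, and only if it meets that region. Thus
$$F(n,j)\le F(n-1,j)+2F(n-1,j-1),\qquad F(0,j)=F(n,0)=1.$$
Induction gives $F(n,j)\le(2n+1)^j$, so $\Pi(t)=\mathcal O(t^{s-1})$. Enlarge $A$ if needed and apply Theorem 1(b) with $a=s-1$. □

### 4.2. A matching lower bound

In this subsection $s=3$. We fix any tree whose cells at each depth are nonempty and disjoint, with diameters tending to zero. Since depth $h$ has only $2^h$ nodes, it suffices to consider $\rho^{-d}\le2$.

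**Theorem 2.** *Fix $\nu,\gamma,\eta>0$, $\rho\in(0,1)$ and $d>0$ with $\rho^{-d}\le2$, and define $D$ as in Theorem 1. There are constants $c,C_0>0$ such that, for every sufficiently large $\tau$, some finite family of queueing systems has the following properties.*

*(a) The systems differ only in their rewards. Each satisfies Assumptions 1–3, condition (3) and $\Pi(t)\le Ae^{\eta t}$, with $A=4$ and $\bar r=1$. All weights are light, and the optimal weight is unique.*

*(b) Every AHS has regret at least $c\,\tau^{(D+1)/(D+2)}$ on some system in the family. This holds even if the AHS knows the family and observes all arrivals and channel states.*

**Proof.** We hide a small bonus in a rare long cycle that only one cell of weights can produce.

*Step 1: Parameters.* Set
$$x=\tau^{-1/(D+2)},\quad l=\Big\lfloor\frac D\eta\log\frac1x\Big\rfloor,\quad M=\lceil e^{\gamma l}\rceil,\quad Q=\lceil e^{\eta l}\rceil,\quad K=MQ-1.$$
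For large $\tau$ we have $l\ge1$. The inequalities $D\le\kappa$ and $D(1+\kappa)/\kappa\le d$ give
$$2\le M\le2/x,\qquad Q\ge e^{-\eta}x^{-D},\qquad MQ\le4x^{-d}.\tag{10}$$

Let $\theta=d\log_2(1/\rho)\in(0,1]$. By keeping one or both children at each level, choose a subtree with $2^{\lfloor\theta h\rfloor}$ nodes at depth $h$. Let $H$ be the first depth at which it has at least $4x^{-d}$ nodes. Minimality gives $\rho^{-dH}\le16x^{-d}$.

Select $K$ of the subtree's depth-$H$ cells, denoted $\mathcal P_1,\dots,\mathcal P_K$, and points $\boldsymbol w_j\in\mathcal P_j$. Call a cell *marked* if it contains one of these points. At most $\rho^{-dh}$ cells are marked at any depth $h$.

Put $c_0=\min\{\nu,1\}/8$ and $\psi(\boldsymbol w_j)=0$. For every other weight, put $\psi(\boldsymbol w)=c_0\rho^{h(\boldsymbol w)}$, where $h(\boldsymbol w)$ is the last depth at which its cell is marked. Finally, let $\varepsilon=c_1x$, where the constant $c_1>0$ is small enough that
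$$\varepsilon\le c_0\rho^H,\qquad\varepsilon M\le1/4.$$

*Step 2: The systems.* Each slice has one user. User 1 receives one packet at the start of every slot, and one block can carry $l+1$ of its packets. Users 2 and 3 are infinitely backlogged. The channel state of user 2 is uniform on $M$ values. Let $\mathtt{RB}=\lceil e^\eta\rceil\ge2$.

A *waiting word* is a sequence of $l$ allocations that split all blocks between slices 2 and 3. There are $(\mathtt{RB}+1)^l\ge Q$ such words, and we fix $Q$ of them. A *label* is a pair consisting of a channel state of user 2 and one of these words. Number the labels $0,\dots,K$. Weights in $\mathcal P_j$ receive label $j$, and all remaining weights receive label $0$.

In the first slot of a cycle, $\mathsf{SLS}(\boldsymbol w)$ compares the channel state with the one in its label.

- If they agree, it plays its waiting word and then gives all blocks to slice 1. This is a *long* cycle, of length $l+1$.
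- Otherwise it ends the cycle in one slot. With probability $4\psi(\boldsymbol w)/(1-1/M)\le1$, it uses the *penalized* allocation, which gives one block to slice 1 and the rest to slice 2. With the remaining probability, it gives all blocks to slice 1.

A slot with the penalized allocation pays $0$. The last slot of a long cycle pays a Bernoulli reward. Every other slot pays $1/4$.

In system $j\in\{1,\dots,K\}$, the Bernoulli mean is $1/4+\varepsilon M$ if the first channel state and the word played form label $j$. We call such a last slot a *$j$-slot*. Otherwise the mean is $1/4$. We also use a reference system, denoted $\circ$, in which the mean is always $1/4$.

*Step 3: The assumptions.* Rewards depend on the weight only through allocations, so Assumption 1 holds. We have $\mathbb P(C>t)=1/M\le e^{-\gamma t}$ for $1\le t\le l$, and $C\le l+1$. Hence all weights are light. There are at most two schedules of length one and $Q$ of length $l+1$, so $\Pi(t)\le4e^{\eta t}$.

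Every weight has mean cycle length $\mu_0=1+l/M\le1+1/\gamma$. In system $j$,
$$f(\boldsymbol w)=\frac14+\frac{\varepsilon\,\mathbb 1\{\boldsymbol w\in\mathcal P_j\}-\psi(\boldsymbol w)}{\mu_0}.$$
The unique maximizer is $\boldsymbol w_j$, and $f^*=1/4+\varepsilon/\mu_0\le1/2$.

On a depth-$h$ cell, $\psi$ is constant if the cell is unmarked, and lies in $[0,c_0\rho^h]$ if it is marked. The indicator is constant if $h\ge H$, while $\varepsilon\le c_0\rho^h$ if $h<H$. So $f$ varies by at most $2c_0\rho^h<\nu\rho^h$ on the cell. This implies Assumption 2.

Choose a constant integer $j_1$ with $c_0\rho^{-j_1}>2\nu(1+1/\gamma)$. Since $f^*-f\ge\psi/\mu_0$, a node of depth $h\ge j_1$ with gap at most $2\nu\rho^h$ has a marked ancestor at depth $h-j_1$. Thus (3) holds with $C_0=2^{j_1}$, and (a) is proved.

*Step 4: The regret.* We use the standard change-of-measure argument of [22]. Let $N_j$ count the cycles begun in the first $\tau$ slots with a weight in $\mathcal P_j$. Only these cycles can contain a $j$-slot. Each does so with probability at most $1/M$, whatever the clipping rule.

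In system $j$, the expected reward of the AHS is therefore at most $\tau/4+\varepsilon\,\mathbb E_jN_j$. By Wald's identity, the benchmark earns at least $f^*\tau-(l+1)$ in expectation. The regret in system $j$ is thus at least
$$\varepsilon\big(\tau/\mu_0-\mathbb E_jN_j\big)-(l+1).\tag{11}$$

Systems $\circ$ and $j$ differ only in the rewards of $j$-slots. The relative entropy between Bernoulli laws with means $u$ and $u'$ is at most $(u-u')^2/(u'(1-u'))$, so each $j$-slot contributes at most $6(\varepsilon M)^2$. By the chain rule, the relative entropy between the two laws of the first $\tau$ slots is at most $6\varepsilon^2M\,\mathbb E_\circ N_j$. Pinsker's inequality gives
$$\mathbb E_jN_j\le\mathbb E_\circ N_j+\tau\sqrt{3\varepsilon^2M\,\mathbb E_\circ N_j}.$$

Now average over $j$. Using $\sum_jN_j\le\tau$, Jensen's inequality, $K\ge MQ/2$ and (10), we obtain
$$\frac1K\sum_{j=1}^K\mathbb E_jN_j\le\frac\tau K+\tau\sqrt{\frac{6\varepsilon^2\tau}Q}\le\tau\Big(\frac1K+c_1\sqrt{6e^\eta}\Big).$$
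For a small enough constant $c_1$ and large $\tau$, this is at most $\tau/(2\mu_0)$. By (11), some system has regret at least
$$\frac{c_1}{2(1+1/\gamma)}\,\tau^{\frac{D+1}{D+2}}-(l+1).$$
Since $l=\mathcal O(\log\tau)$, part (b) follows. □

**Remark 3.** Theorem 2 is a minimax statement. The family depends on $\tau$, and its slice-level scheduler uses channel information. Particular schedulers can be easier, as Corollary 1 shows.

## 5. Conclusion

Learning slice weights is easier than black-box optimization because different weights often produce the same schedule. Combining this overlap with the exponential tail of queueing cycles replaces the near-optimality dimension $d$ by $\min\{\kappa d/(1+\kappa),\kappa\}$, and the resulting regret exponent is optimal. For GPS, the exponent is $1/2$. The exact logarithmic factors remain open, as does the empirical performance of replay at practical time scales.

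## Appendix A. The hypotheses of [1] imply Assumption 3

Besides Assumption 2, the hypotheses of [1, Theorem 1] include the following.

- The cells are closed simplices, the maximizer is unique, and only one cell of depth $z$ contains it.
- There is a set $\mathcal G\supset\mathcal P_{z,i_z^*}$ of weights with finite mean cycle length and $\mathbb P(|C-\mathbb EC|\ge y)\le2e^{-y/(2\alpha)}$ for all $y>\xi^2/\alpha$.
- On $\mathcal P_{z,i_z^*}$, we have $\mathbb EC\le\mu_{\max}$.
- There are $\beta'$ and $\delta'>0$ such that, outside $\mathcal G$ and at every threshold $L\ge\beta'$, the mean collected reward divided by the mean clipped length is at most $f^*-\delta'$.

**Proposition 1.** *These hypotheses imply Assumption 3 with $\gamma=1/(2\alpha)$.*

**Proof.** The second and third conditions make the optimal node light, with $A=2\exp\big((\mu_{\max}+\xi^2/\alpha)/(2\alpha)\big)$. We show that all other depth-$z$ nodes are poor.

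First, each has a positive gap. If $\Delta_{z,i}=0$, then one of its children also has gap zero. Continuing gives a nested sequence of nonempty compact cells with gap zero. By Assumption 2, a common point of these cells has $f>f^*-\nu\rho^h$ for all $h\ge z$. That point must be $\boldsymbol w^*$, so $i=i_z^*$.

Outside $\mathcal G$, we have $f_L\le f^*-\delta'$ for $L\ge\beta'$, because the credited reward is at most the collected reward. It remains to show that $f_L\le f+\mathcal O(L^{-1/2})$ uniformly on $\mathcal G$. The tail bound gives a uniform bound $v_0$ on the variance of $C$. Write $m=\mathbb EC\ge1$.

If $m\le L/2$, then $(C-L)^+\le(C-m)^2/(2L)$, so $\mathbb E(C-L)^+\le v_0/(2L)$. If $L/2<m\le L+\sqrt L$, then $\mathbb E(C-L)^+\le\sqrt L+\sqrt{v_0}$. In both cases,
$$\mathbb E\hat C\ge\big(1-\mathcal O(L^{-1/2})\big)m,\qquad\mathbb E\tilde U\le fm,$$
which gives the required bound.

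If $m>L+\sqrt L$, Chebyshev's inequality gives $\mathbb P(C\le L)\le v_0/L$. Hence $\mathbb E\tilde U\le v_0$ and $\mathbb E\hat C\ge L-v_0$, so $f_L=\mathcal O(1/L)$.

Assumption 3 now holds with $\delta=\min\{\delta',\tfrac12\min_{i\ne i_z^*}\Delta_{z,i}\}$ and a sufficiently large $\beta$. □
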